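# A Short Convergence Proof for the Riemannian Computation of Dominant Generalized Eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Li (2020) proved that their inexact Riemannian gradient method, rgGenELinK, converges globally and linearly to a top-$k$ generalized eigenspace of a symmetric matrix pair, even if the $k$-th eigenvalue is repeated. We give a short proof of this theorem. A one-line identity turns each iteration into a shifted power step whose error is a small multiple of the gradient. The gradient is in turn bounded by the sine of the angle to the solution set, so the triangle inequality contracts the tangent of that angle. One argument covers every pattern of eigenvalue multiplicities. Beyond elementary linear algebra and probability, it uses only the textbook rate of Nesterov's method. It also shows that a constant step-size suffices in the case where the original analysis needs a mixed scheme.

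## 1 INTRODUCTION

Canonical correlation analysis (CCA), discriminant analysis and many problems in scientific computing ask for the leading generalized eigenvectors of a pair $(A,B)$ of real symmetric $n\times n$ matrices, with $B$ positive definite. Finding a top-$k$ generalized eigenspace amounts to solving

$$\max_{X\in \mathrm{gSt}_B(n,k)} f(X)=\tfrac12\operatorname{tr}(X^\top AX),\qquad \mathrm{gSt}_B(n,k)=\{X\in\mathbb R^{n\times k}:X^\top BX=I\}. \tag{1}$$

The rgGenELinK algorithm of Xu and Li (2020) applies Riemannian gradient ascent to (1), replacing multiplication by $B^{-1}$ with a few steps of a least-squares solver. Their main result, Theorem 6.1, states that with Nesterov's method as the solver and with constant or mixed step-sizes, the algorithm reaches accuracy $\epsilon$ from a random start at cost

$$O\Big(\Big(\mathrm{nnz}(A)+\mathrm{nnz}(B)\sqrt{\kappa(B)}\,\log\frac{\lambda_1}{\Delta_\dagger}\Big)\Big(\frac{\lambda_1}{\Delta_\dagger}\Big)^2\log\frac1\epsilon\Big). \tag{2}$$

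Here $\mathrm{nnz}$ counts nonzero entries, $\kappa(B)$ is the condition number of $B$, and $\lambda_1$ is the largest generalized eigenvalue. The gap $\Delta_\dagger$, defined in Section 5, stays positive when $\lambda_k=\lambda_{k+1}$.

In this work we derive that theorem from an identity. Suppose for the moment that $B=I$. Put $M=X^\top AX$, and let $G=AX-XM$ be the Riemannian gradient. Then

$$(X+\alpha G)(I+\alpha M)=(I+\alpha A)X+\alpha^2GM .$$

The columns on the left lie in the subspace produced by a gradient step. The right side is a power step plus an error that is both of second order in $\alpha$ and proportional to $G$. The error of the warm-started solver is also proportional to $G$. For small $\alpha$ and an accurate enough solver, the first-order progress of the power step therefore outweighs both errors all the way to the solution set.

Section 2 reviews earlier work. Sections 3 and 4 recall the geometry and the algorithm. Section 5 states the theorem and its lemmas, and Section 6 concludes. Complete proofs are in the supplementary material at the end.

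## 2 RELATED WORK

The proof of Xu and Li (2020) follows a log-determinant potential along the iteration and rests on eight lemmas. These include a second-order expansion of the potential, comparisons among three subspace distances and an objective gap, a description of distances through Schubert varieties, and a recursion for diminishing step-sizes. A global sublinear rate and a linear rate are proved separately and then combined. We keep their description of the solution set and their observation that the warm-start error is the Riemannian gradient, but we assume none of their lemmas. The warm start goes back to the inexact power method of Ge et al. (2016).

The link between gradient and power steps is old (Oja and Karhunen, 1985). Tripuraneni et al. (2018) show that the Riemannian, Oja and power updates agree up to $O(\alpha^2)$. Such an estimate alone gives convergence only to a neighborhood when the step-size is constant, which is why the factor $G$ in the identity above matters. For $k=1$, $B=I$ and exact gradients, a gradient step is exactly a shifted power step. In that setting Ding et al. (2020) and Xu and Li (2021) obtain linear dependence on the inverse gap. Our contraction step is the tangent argument of Hardt and Price (2014) for the noisy power method. We prove it in full, for target spaces of dimension either below or above $k$.

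Other analyses of block gradient methods use convexity-like properties of $f$. Alimisis and Vandereycken (2024) treat exact geodesic steps, with a linear rate when $\lambda_k>\lambda_{k+1}$ and an algebraic rate otherwise. Wang et al. (2026) handle delayed gradients through gradient dominance and basin invariance, assuming $\lambda_k>\lambda_{k+1}$. Both obtain better gap dependence than (2) in their settings, but neither gives a linear rate when that gap vanishes. For block Krylov methods, Massey (2021) also works with the two gaps that enclose a repeated value.

## 3 RIEMANNIAN GEOMETRY AND OPTIMIZATION

In the metric $\langle\xi,\zeta\rangle_B=\operatorname{tr}(\xi^\top B\zeta)$, the gradient of $f$ on $\mathrm{gSt}_B(n,k)$ is $(I-XX^\top B)B^{-1}AX$. After a step, one returns to the manifold by $B$-orthonormalizing the columns, an operation written $\mathrm{GS}_B$. We use only that $\mathrm{GS}_B$ preserves the column space $\mathrm{col}(\cdot)$, so Gram–Schmidt and the polar retraction are both covered. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\sigma_i$ is the $i$-th largest singular value.

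We need one result from optimization (Nesterov, 2004, Section 2.2.1). Let $l$ be $\mu$-strongly convex with $\beta$-Lipschitz gradient and minimizer $x^\star$. Then $m$ steps of the accelerated gradient method, each using one gradient, give

$$l(x_m)-l(x^\star)\le\big(1-\sqrt{\mu/\beta}\big)^m\Big(l(x_0)-l(x^\star)+\tfrac\mu2\|x_0-x^\star\|^2\Big)\le 2e^{-m\sqrt{\mu/\beta}}\big(l(x_0)-l(x^\star)\big). \tag{3}$$

## 4 THE ALGORITHM

As in Theorem 6.1 of Xu and Li, the step-sizes are prescribed. The Barzilai–Borwein steps used in their experiments are outside both that theorem and ours.

**Algorithm 1** (rgGenELinK with step-sizes $\alpha_t$ and inner iteration counts $m_t$)

1. Set $X_0=\mathrm{GS}_B(W)$, where $W\in\mathbb R^{n\times k}$ has independent standard normal entries.
2. For $t=0,1,2,\dots$:
   - Obtain $H_t$ by $m_t$ steps of Nesterov's method on $l_t(X)=\operatorname{tr}(\frac12X^\top BX-X^\top AX_t)$, started at $X_t(X_t^\top AX_t)$.
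   - Set $X_{t+1}=\mathrm{GS}_B\big(X_t+\alpha_t(I-X_tX_t^\top B)H_t\big)$.

## 5 ANALYSIS

**Structure of Solution Space** Let $\lambda_1\ge\dots\ge\lambda_n$ be the generalized eigenvalues, with $B$-orthonormal eigenvectors $u_1,\dots,u_n$. Write $U_j=[u_1,\dots,u_j]$ and $\Delta_j=\lambda_j-\lambda_{j+1}$, with $\Delta_0=\Delta_n=+\infty$.

If $\Delta_k>0$, set $k'=k''=k$. Otherwise let $k'$ count the eigenvalues greater than $\lambda_k$, and let $k''$ count those at least $\lambda_k$. In either case $k'\le k\le k''$, and $\lambda_i=\lambda_k$ for $k'<i\le k''$. The solution set of (1) and the structured gap are

$$\mathcal U=\{U\in\mathrm{gSt}_B(n,k):\mathrm{col}(U_{k'})\subset\mathrm{col}(U)\subset\mathrm{col}(U_{k''})\},\qquad \Delta_\dagger=\min\{\Delta_{k'},\Delta_{k''}\}>0 .$$

If $\Delta_\dagger=+\infty$, every feasible point is a solution, so we assume it is finite. Fix any $L\ge\lambda_1-\lambda_n$ and put $\rho=L/\Delta_\dagger\ge1$. The choice that yields (2) is $L=2\lambda_1$; see Remark 1.

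**Potential Functions** For $1\le j\le n$ and $d=\min\{j,k\}$, the $d$ singular values of $U_j^\top BX$ are the cosines of the principal angles between $\mathrm{col}(X)$ and $\mathrm{col}(U_j)$. Xu and Li measure accuracy by

$$\psi(X,\mathcal U)=\max_{j\in\{k',k''\}}\Big(-2\log\prod_{i=1}^{\min\{j,k\}}\sigma_i(U_j^\top BX)\Big),$$

where an empty product is $1$. We track only the largest angle. Set $\theta_0(X)=0$ and

$$\theta_j(X)=\arccos\sigma_d(U_j^\top BX),\qquad \theta(X)=\max\{\theta_{k'}(X),\theta_{k''}(X)\}.$$

Each product in $\psi$ has at most $k$ factors, all at least $\cos\theta(X)$. Hence

$$\psi(X,\mathcal U)\le k\log\big(1+\tan^2\theta(X)\big)\le k\tan^2\theta(X). \tag{4}$$

For $q\ge1$, say that iteration $t$ runs *at level $q$* if

$$\alpha_t=\frac{\Delta_\dagger}{24qL^2},\qquad m_t=\Big\lceil\sqrt{\kappa(B)}\,\log\big(2k(24q\rho)^2\big)\Big\rceil .$$

**Theorem 5.1** *With probability one, $\theta(X_0)<\pi/2$. Let $\tau\ge\max\{1,\tan\theta(X_0)\}$ and $0<\epsilon\le\frac12$. Algorithm 1 achieves $\psi(X_T,\mathcal U)<\epsilon$ under either of the following schemes.*

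*(i) Constant: every iteration runs at level $\tau$, and $T>48\tau\rho^2\log(k\tau^2/\epsilon)$.*

*(ii) Mixed: the first $T_0=\lceil96\tau\rho^2\log\tau\rceil$ iterations run at level $\tau$, the rest run at level $1$, and $T>T_0+48\rho^2\log(k/\epsilon)$.*

*In both cases the overall complexity, with the dependence on $k$ and $\tau$ suppressed, is*

$$O\Big(\big(\mathrm{nnz}(A)+\mathrm{nnz}(B)\sqrt{\kappa(B)}\,\log(2\rho)\big)\,\rho^2\log\frac1\epsilon\Big). \tag{5}$$

*In case (ii), $\tau$ affects only the cost of the first $T_0$ iterations, an additive term independent of $\epsilon$.*

The proof shows that every iteration shrinks $\tan\theta$ by a fixed factor. We work in the eigenbasis. Put $F=U_n^{-1}=U_n^\top B$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, so that

$$B=F^\top F,\qquad A=F^\top\Lambda F. \tag{6}$$

Fix an iteration $t$ and write

$$\alpha=\alpha_t,\quad Z=FX_t,\quad Z_+=FX_{t+1},\quad D=\Lambda-\lambda_kI,\quad G=(I-ZZ^\top)\Lambda Z=(I-ZZ^\top)DZ .$$

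The matrices $Z$ and $Z_+$ have orthonormal columns, $\|D\|\le L$, and $G$ is the Riemannian gradient in these coordinates. The first lemma identifies the inexact gradient step as a perturbed power step.

**Lemma 5.2** *If $0<\alpha\le1/L$ and $m_t\ge\sqrt{\kappa(B)}\log\big(2k/(\alpha L)^2\big)$, then there is a matrix $R$ with $\|R\|\le3\alpha^2L\|G\|$ such that*

$$\mathrm{col}\big((I+\alpha D)Z+R\big)\subset\mathrm{col}(Z_+). \tag{7}$$

The second, a spectral-norm counterpart of Lemma 6.6 of Xu and Li, shows that the perturbation shrinks with the angle. Copies of $\lambda_k$ contribute nothing, because they are zeros of $D$.

**Lemma 5.3** $\|G\|\le L\sin\theta(X_t)$.

The third, following Hardt and Price (2014), says how much perturbation a power step tolerates.

**Lemma 5.4** *Let $0<\alpha\le1/L$, $\gamma=\alpha\Delta_\dagger/4$ and $\theta=\theta(X_t)<\pi/2$. If (7) holds with $\|R\|\le\gamma\sin\theta\cos\theta$, then $\tan\theta(X_{t+1})\le(1-\gamma)\tan\theta$.*

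Three remarks compare Theorem 5.1 with the original statement.

**1)** The bound (2) presupposes $\lambda_1\ge|\lambda_n|$, as holds for positive semidefinite $A$ and for CCA. Indeed, Lemma 6.6 of Xu and Li asserts $\|G\|\le\lambda_1$, while $\|G\|=(\lambda_1-\lambda_n)/2$ at $X=[(u_1+u_n)/\sqrt2,u_2,\dots,u_k]$. Some such normalization is necessary, since adding a multiple of $B$ to $A$ moves $\lambda_1$ arbitrarily without changing the iterates or $\Delta_\dagger$. Under it we may take $L=2\lambda_1$, and (5) becomes (2), with the logarithm read as bounded below by a positive constant. With $L=\lambda_1-\lambda_n$, Theorem 5.1 applies to every symmetric $A$.

**2)** The bound (2) also suppresses $k$ and the starting point. Lemma 6.2 of Xu and Li requires $\alpha_0<1/(8\lambda_1\eta_{j0})$, where $\eta_{j0}\ge\tan^2\theta_j(X_0)$. Our step-size involves only the first power of the initial tangent. The parameter $\tau$ can also be fixed in advance: for $0<\eta<1$, the choice

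$$\tau=k^2\sqrt{n\,\kappa(B)}\,(2/\eta)^{3/2} \tag{8}$$

is valid with probability at least $1-\eta$. The theorem does not depend on (8), which we verify after the lemmas.

**3)** When $0<k'<k<k''<n$, their Category d), Xu and Li use diminishing step-sizes to approach $\mathcal U$ before a constant step-size takes over. Part (i) shows that a single constant step-size gives global linear convergence in this case too.

## 6 CONCLUSION

The convergence theorem for rgGenELinK follows from viewing each iteration as a power step with an error proportional to the gradient. The resulting proof has explicit constants and treats global and local convergence, with or without repeated eigenvalues, by one contraction. Like the original, it gives quadratic dependence on $1/\Delta_\dagger$. Whether an equally short argument gives linear dependence, or covers Barzilai–Borwein steps, is left open.

## SUPPLEMENTARY MATERIAL

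Let $\Pi_j$ be the orthogonal projector onto the first $j$ coordinates. The matrix $U_j^\top BX_t$ consists of the first $j$ rows of $Z$, so $\cos\theta_j(X_t)=\sigma_d(\Pi_jZ)$ for $j\ge1$ and $d=\min\{j,k\}$.

### Proof of Theorem 5.1

For $j\ge1$, the columns of $U_j^\top BW$ are independent nondegenerate Gaussian vectors in $\mathbb R^j$. This matrix therefore has rank $\min\{j,k\}$ almost surely, and so does $U_j^\top BX_0$. Hence $\theta(X_0)<\pi/2$.

Suppose that iteration $t$ runs at level $q\ge1$ and that $\theta=\theta(X_t)$ satisfies $\tan\theta\le q$. Then $\cos\theta\ge1/(2q)$. Since $\alpha L=1/(24q\rho)$, Lemma 5.2 applies. Together with Lemma 5.3 it gives

$$\|R\|\le3\alpha^2L^2\sin\theta=\frac{\alpha\Delta_\dagger}{8q}\sin\theta\le\frac{\alpha\Delta_\dagger}{4}\sin\theta\cos\theta .$$

By Lemma 5.4,

$$\tan\theta(X_{t+1})\le\Big(1-\frac1{96q\rho^2}\Big)\tan\theta(X_t). \tag{9}$$

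In particular the hypothesis $\tan\theta\le q$ persists, so (9) can be iterated.

Taking $q=\tau$ gives $\tan\theta(X_T)\le\tau e^{-T/(96\tau\rho^2)}$, and (i) follows from (4). The same bound gives $\tan\theta(X_{T_0})\le1$. From then on we may take $q=1$ and obtain $\tan\theta(X_T)\le e^{-(T-T_0)/(96\rho^2)}$, so (ii) also follows from (4).

One iteration costs $O(k\,\mathrm{nnz}(A)+k\,m_t\,\mathrm{nnz}(B)+nk^2)$ operations, and $n\le\mathrm{nnz}(B)$ because $B$ is positive definite. Summing over the iterations, with the smallest admissible $T$, gives (5). In case (ii), neither the number nor the cost of the level-$1$ iterations depends on $\tau$. ∎

### Proof of Lemma 5.2

By (6),

$$l_t(X)-\min l_t=\tfrac12\|FX-\Lambda Z\|_F^2 .$$

At the warm start, $FX-\Lambda Z=ZZ^\top\Lambda Z-\Lambda Z=-G$. The Hessian of $l_t$ is $X\mapsto BX$, so (3) holds with $\beta/\mu=\kappa(B)$. Using $\|G\|_F^2\le k\|G\|^2$, we get

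$$\|FH_t-\Lambda Z\|_F^2\le2e^{-m_t/\sqrt{\kappa(B)}}\|G\|_F^2\le(\alpha L\|G\|)^2 .$$

Thus $E=(I-ZZ^\top)(FH_t-\Lambda Z)$ satisfies $\|E\|\le\alpha L\|G\|$.

Multiplied by $F$, the matrix passed to $\mathrm{GS}_B$ becomes

$$Y=Z+\alpha(I-ZZ^\top)FH_t=Z+\alpha(G+E).$$

It has full column rank because $Z^\top Y=I$. So the step is well defined, and $\mathrm{col}(Z_+)=\mathrm{col}(Y)$. Put $M=Z^\top DZ$. Since $ZM+G=DZ$,

$$Y(I+\alpha M)=(I+\alpha D)Z+R,\qquad R=\alpha^2GM+\alpha E(I+\alpha M).$$

This proves (7). Finally, $\|M\|\le L$ and $\alpha L\le1$ give $\|R\|\le\alpha^2L\|G\|+2\alpha\|E\|\le3\alpha^2L\|G\|$. ∎

### Proof of Lemma 5.3

The diagonal entries of $D$ with index $k'<i\le k''$ vanish, so $D=\Pi_{k'}D+D(I-\Pi_{k''})$. These two parts have norms at most $\lambda_1-\lambda_k$ and $\lambda_k-\lambda_n$. Substituting into $G=(I-ZZ^\top)DZ$ gives

$$\|G\|\le(\lambda_1-\lambda_k)\,\|(I-ZZ^\top)\Pi_{k'}\|+(\lambda_k-\lambda_n)\,\|(I-\Pi_{k''})Z\| .$$

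Since $k'\le k\le k''$, Pythagoras' theorem gives

$$\|(I-ZZ^\top)\Pi_{k'}\|^2=1-\sigma_{k'}^2(\Pi_{k'}Z),\qquad \|(I-\Pi_{k''})Z\|^2=1-\sigma_k^2(\Pi_{k''}Z),$$

where the first norm is simply $0$ if $k'=0$. The two norms are therefore $\sin\theta_{k'}(X_t)$ and $\sin\theta_{k''}(X_t)$. Each is at most $\sin\theta(X_t)$, and their coefficients sum to at most $L$. ∎

### Proof of Lemma 5.4

Fix $j\in\{k',k''\}$. We may assume $0<j<n$, since $\theta_0$ and $\theta_n$ vanish identically. Put $d=\min\{j,k\}$ and $a=1+\alpha(\lambda_j-\lambda_k)$. Then $1\le a\le2$ and $\gamma\le\frac14$. The first $j$ diagonal entries of $I+\alpha D$ are at least $a$. The others lie in $[0,a-4\gamma]$, because $\alpha L\le1$ and $\Delta_j\ge\Delta_\dagger$.

Let $V\subset\mathbb R^k$ be spanned by the top $d$ right singular vectors of $\Pi_jZ$. Every unit vector $v\in V$ has $\|\Pi_jZv\|\ge\cos\theta$, and hence $\|(I-\Pi_j)Zv\|\le\sin\theta$. The vector $y=((I+\alpha D)Z+R)v$ therefore satisfies

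$$\begin{aligned}
\|\Pi_jy\|&\ge a\cos\theta-\|R\|\ge(a-\gamma)\cos\theta>0,\\
\|(I-\Pi_j)y\|&\le(a-4\gamma)\sin\theta+\|R\|\le(a-3\gamma)\sin\theta .
\end{aligned}$$

By the first line, the map $v\mapsto y$ is injective on $V$. By (7), its image is a $d$-dimensional subspace of $\mathrm{col}(Z_+)$. Every nonzero $y$ in this image satisfies

$$\frac{\|(I-\Pi_j)y\|}{\|\Pi_jy\|}\le\Big(1-\frac{2\gamma}{a-\gamma}\Big)\tan\theta\le(1-\gamma)\tan\theta .$$

Taking this image as $S$ in the Courant–Fischer formula

$$\cos\theta_j(X_{t+1})=\sigma_d(\Pi_jZ_+)=\max_{\substack{S\subset\mathrm{col}(Z_+)\\ \dim S=d}}\ \min_{0\ne y\in S}\frac{\|\Pi_jy\|}{\|y\|}$$

gives $\tan\theta_j(X_{t+1})\le(1-\gamma)\tan\theta$. ∎

### Verification of (8)

This is a standard random-start estimate, of the kind used by Hardt and Price (2014) and Ge et al. (2016). Write the first $k$ rows of $F$ as $KQ^\top$, where $Q\in\mathbb R^{n\times k}$ has orthonormal columns. Then $\sigma_k(K)\ge\sigma_n(F)$, and $\Gamma=Q^\top W$ is a $k\times k$ standard Gaussian matrix. By singular value interlacing, $\theta_j\le\theta_k$ for all $j$. Since $\sigma_1(F)/\sigma_n(F)=\sqrt{\kappa(B)}$,

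$$\cos\theta(X_0)\ge\cos\theta_k(X_0)=\min_{v\ne0}\frac{\|K\Gamma v\|}{\|FWv\|}\ge\frac1{\sqrt{\kappa(B)}\,\|\Gamma^{-1}\|_F\,\|W\|_F}.$$

The norm of row $i$ of $\Gamma^{-1}$ is the reciprocal of the distance from column $i$ of $\Gamma$ to the span of the other columns. That distance is distributed as $|N(0,1)|$, so it is below $\eta/(2k)$ with probability at most $\eta/(2k)$. Hence $\|\Gamma^{-1}\|_F\le2k^{3/2}/\eta$, except with probability at most $\eta/2$. By Markov's inequality, $\|W\|_F^2\le2nk/\eta$, except with probability at most $\eta/2$. When both bounds hold,

$$\max\{1,\tan\theta(X_0)\}\le\frac1{\cos\theta(X_0)}\le k^2\sqrt{n\,\kappa(B)}\,(2/\eta)^{3/2}. \qquad ∎$$
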